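\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vf}{\boldsymbol{f}}
\newcommand{\vg}{\boldsymbol{g}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}

\title{A Short Proof of the Pathology of Deep Gaussian Processes\\ via Gaussian Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep Gaussian processes (DGPs) can degenerate to constant functions as layers
are added. For the squared exponential kernel, a theorem of Tong and Choi states
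that this happens almost surely, at all pairs of inputs, whenever a certain
nonlinear recurrence tends to zero. We give a short proof based on one
inequality: on average, a layer multiplies the Gaussian width of a set by at
most a fixed factor. The theorem follows by summing a geometric series. The
proof covers the boundary value of the hyperparameters and the passage from one
pair of inputs to all pairs, both of which the original argument leaves
unjustified. It also shows that the convergence is uniform and exponentially
fast.
\end{abstract}

\section{Introduction}

A deep Gaussian process (DGP) \citep{damianou} is a composition of independent
Gaussian process layers. Depth is meant to enrich the prior, but it can have the
opposite effect: samples from a very deep model may be almost flat
\citep{duvenaud}.

Existing proofs of this pathology follow the distance between the images of two
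inputs. \citet{dunlop} bound its second moment by a geometric sequence.
\citet{tong} refine the bound to a nonlinear recurrence, using the
moment-generating function of the Chi-squared distribution. Their main theorem
asserts that the pathology occurs whenever this recurrence tends to zero.
\citet{kozdoba} apply the strong law of large numbers to the logarithm of the
distance and find the sharp threshold for a fixed pair. The theorem of Tong and
Choi, however, concerns all pairs simultaneously, and none of these two-point
estimates controls uncountably many pairs.

We make two changes. We take first moments, for which a linear bound is already
a strict contraction in the whole range of the theorem. We also follow the image
of the entire input domain and measure it by its Gaussian width. The width obeys
the same linear bound as the distance between two points, so one calculation
handles every pair.

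This paper contributes: (1) a short proof of the full theorem of \citet{tong};
(2) a uniform exponential rate of convergence; (3) a sufficient condition for
the pathology under four other kernels, obtained from the same proof.

\section{Background}

\paragraph{Notation}
Vectors and vector-valued functions are bold, and $g^{(d)}$ is the $d$-th
coordinate of $\vg$. Norms are Euclidean. We write $\vxi$ for a standard
Gaussian vector of the appropriate dimension, and $c_m=\E\|\vxi\|$ when that
dimension is $m$. Since $\|\vxi\|$ is not constant and $\E\|\vxi\|^2=m$,
\begin{equation}\label{eq:cm}
  c_m<\sqrt m .
\end{equation}

\subsection{Deep Gaussian Processes}

Let $\vg_1:\R^q\to\R^m$ and $\vg_2,\vg_3,\ldots:\R^m\to\R^m$ be random maps,
called layers. All the coordinates $g_n^{(d)}$ are independent zero-mean
Gaussian processes with the squared exponential (SE) kernel
$k(\va,\vb)=\sigma^2\exp(-\|\va-\vb\|^2/2\ell^2)$, where $\sigma,\ell>0$. The
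DGP of depth $n$ is
\[
  \vf_n=\vg_n\circ\dots\circ\vg_1,\qquad \vf_0=\mathrm{id},
\]
and its inputs range over a nonempty bounded set $\D\subset\R^q$.

We need one property of the kernel, which is also the starting point of
\citet{dunlop}. Since $1-e^{-t}\le t$, each coordinate of each layer satisfies
\begin{equation}\label{eq:incr}
  \E\big(g^{(d)}(\va)-g^{(d)}(\vb)\big)^2\le L^2\|\va-\vb\|^2
\end{equation}
with $L=\sigma/\ell$. As usual, the layers are taken to have continuous sample
paths; such versions exist by \eqref{eq:incr} and Kolmogorov's criterion. Every
set $\vf_n(\D)$ is then bounded. Moreover, every supremum below can be taken
over a countable dense subset and is therefore measurable.

\subsection{Comparing Gaussian processes}

Our tool is a classical comparison inequality. Its proof takes one paragraph and
is included in Appendix~\ref{app:sf}.

\begin{lem}[\citealp{sudakov,fernique}]\label{lem:sf}
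Let $(X_t)$ and $(Y_t)$ be zero-mean Gaussian processes on a nonempty countable
index set. If $\E(X_s-X_t)^2\le\E(Y_s-Y_t)^2$ for all $s,t$, then
$\E\sup_t X_t\le\E\sup_t Y_t$.
\end{lem}

\section{Gaussian width as a distance quantity}

Let $\vg$ be a layer and put
\[
  \rho=L\,c_m .
\]
By \eqref{eq:incr}, the difference $\vg(\va)-\vg(\vb)$ is distributed as
$s\,\vxi$ for a number $0\le s\le L\|\va-\vb\|$. Hence
\begin{equation}\label{eq:pair}
  \E\|\vg(\va)-\vg(\vb)\|\le\rho\,\|\va-\vb\| .
\end{equation}
We want the same inequality for sets. The \emph{Gaussian width} of a nonempty
bounded set $A$ is the finite number
\[
  w(A)=\E_{\vxi}\sup_{\va\in A}\ip{\vxi}{\va}.
\]
It dominates the diameter, because for all $\va,\vb\in A$,
\begin{equation}\label{eq:diam}
  w(A)\ge\E\max\{\ip{\vxi}{\va},\ip{\vxi}{\vb}\}
  =\tfrac12\,\E|\ip{\vxi}{\va-\vb}|=\frac{\|\va-\vb\|}{\sqrt{2\pi}} .
\end{equation}

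\begin{lem}[One layer]\label{lem:width}
For every fixed nonempty bounded set $A$ in the domain of $\vg$,
\[
  \E\,w(\vg(A))\le\rho\,w(A).
\]
\end{lem}

\begin{proof}
Fix $\vv\in\R^m$ and consider the zero-mean Gaussian processes
$X_{\va}=\ip{\vv}{\vg(\va)}$ and $Y_{\va}=L\|\vv\|\ip{\vxi}{\va}$. The
coordinates of $\vg$ are independent, so \eqref{eq:incr} gives
\[
  \E(X_{\va}-X_{\vb})^2\le L^2\|\vv\|^2\|\va-\vb\|^2=\E(Y_{\va}-Y_{\vb})^2 .
\]
By Lemma~\ref{lem:sf}, $\E\sup_{\va\in A}\ip{\vv}{\vg(\va)}\le L\|\vv\|\,w(A)$.
Now average over $\vv\sim\mathcal N(0,I_m)$. The expectations over $\vv$ and
$\vg$ can be exchanged, since the supremum is bounded below by the integrable
variable $\ip{\vv}{\vg(\va_0)}$ for any $\va_0\in A$.
\end{proof}

Lemma~\ref{lem:width} adapts to random maps a standard consequence of
Lemma~\ref{lem:sf}: a $1$-Lipschitz map does not increase Gaussian width. The
width has been used for multi-layer models by \citet{maurer} and \citet{giryes},
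and \citet{berlyand} use Lemma~\ref{lem:sf} to bound random ReLU networks
uniformly in the input. For $m=1$, the factor $\rho$ already appears in
\citet{duvenaud} as the mean absolute derivative of a layer.

\section{Finding a linear recurrence relation}

\subsection{Squared exponential kernel function}

We can now prove the main theorem of \citet[Theorem~2]{tong}.

\begin{thm}[DGP with SE]\label{thm:main}
Let $m\ge1$, and suppose that the sequence
\begin{equation}\label{eq:rec}
  u_n=h(u_{n-1}),\qquad
  h(u)=2m\sigma^2\Big(1-\big(1+\tfrac{u}{m\ell^2}\big)^{-m/2}\Big),
\end{equation}
started from some $u_0>0$, tends to $0$. Then
\[
  \mathbb P\Big(\|\vf_n(\vx)-\vf_n(\vx')\|\xrightarrow[n\to\infty]{}0
  \ \text{ for all }\vx,\vx'\in\D\Big)=1 .
\]
Moreover, the convergence is almost surely uniform on $\D\times\D$.
\end{thm}

\begin{proof}
The $u_n$ are positive and tend to $0$, so $u_n/u_{n-1}\to h'(0)=mL^2$. This
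limit is at most $1$, since otherwise $u_n$ would eventually increase. By
\eqref{eq:cm}, $\rho<L\sqrt m\le1$.

Let $W_n=w(\vf_n(\D))\ge0$. Condition on the first $n-1$ layers, which are
independent of $\vg_n$, and apply Lemma~\ref{lem:width} to $A=\vf_{n-1}(\D)$.
This gives
\begin{equation}\label{eq:linear}
  \E W_n\le\rho\,\E W_{n-1}.
\end{equation}
Therefore $\E\sum_{n\ge0}W_n\le w(\D)/(1-\rho)<\infty$, and so $W_n\to0$ almost
surely. By \eqref{eq:diam},
\[
  \sup_{\vx,\vx'\in\D}\|\vf_n(\vx)-\vf_n(\vx')\|\le\sqrt{2\pi}\,W_n
  \longrightarrow0\quad\text{almost surely.}\qedhere
\]
\end{proof}

\paragraph{Reading the hypothesis}
The condition $u_0>0$ is implicit in \citet{tong}, where $u_n$ bounds the mean
of $Z_n=\|\vf_n(\vx)-\vf_n(\vx')\|^2$. Starting from $0$ would give the zero
sequence for all hyperparameters. Boundedness of $\D$ matters only for
uniformity: applying the theorem to the balls of integer radius gives, almost
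surely, convergence at all pairs in $\R^q$.

\paragraph{Discussion}
Table~\ref{tab:compare} compares the proofs. The earlier arguments establish
convergence for a fixed pair. For that statement our proof needs neither lemma,
since \eqref{eq:pair} and $\rho<1$ reduce it to the single line
\[
  \E\sum_{n\ge0}\|\vf_n(\vx)-\vf_n(\vx')\|\le\sum_{n\ge0}\rho^n\|\vx-\vx'\|<\infty .
\]
Replacing the distance by the width turns this line into the full theorem.

\begin{table}[t]
\centering\small
\caption{Arguments for the pathology with the SE kernel. The boundary case is
$m\sigma^2=\ell^2$.}
\label{tab:compare}
\begin{tabular}{@{}lp{6.2cm}cc@{}}
\toprule
Argument & Ingredients & Boundary & All pairs\\
\midrule
\citet{dunlop} & Linear bound on $\E Z_n$, Markov, Borel--Cantelli & no & gap\\
\citet{tong} & Chi-squared moment-generating function, Jensen, nonlinear
recurrence, Markov, Borel--Cantelli & gap & gap\\
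\citet{kozdoba} & Independent Chi-squared innovations, their logarithmic moment,
strong law & yes & no\\
\midrule
This paper, one pair & Inequality \eqref{eq:pair}, geometric series & yes & no\\
This paper, Theorem~\ref{thm:main} & Gaussian comparison, geometric series & yes & yes\\
\bottomrule
\end{tabular}
\end{table}

The table records two gaps, both of which our proof avoids. First, the
hypothesis of Theorem~\ref{thm:main} includes the case $m\sigma^2=\ell^2$,
because strict concavity then gives $0<h(u)<u$ for $u>0$. In this case
$h(u)=u-\kappa u^2+O(u^3)$ with $\kappa>0$. Thus $1/u_n-1/u_{n-1}\to\kappa$ and
$\sum_n u_n=\infty$, so the Borel--Cantelli step of \citet{tong} does not apply.
For a fixed pair, this can also be repaired by supermartingale convergence or by
the result of \citet{kozdoba}.

Second, \citet{dunlop} pass from a countable dense set of inputs to all inputs
by continuity of the sample paths, and \citet{tong} refer to them for this step.
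Continuity of each $\vf_n$ is not enough. For example, the continuous functions
$\max\{0,1-n|x-\sqrt2|\}$ tend to $0$ at every rational $x$ and equal $1$ at
$\sqrt2$. We know of no earlier proof that closes this gap.

\subsection{Extension to other kernel functions}\label{sec:other}

The proof of \eqref{eq:linear} uses the kernel only through \eqref{eq:incr}. For
a kernel $k(r)$ with $r=\|\va-\vb\|$, that condition reads
$2(k(0)-k(r))\le L^2r^2$. Whenever it holds with $Lc_m<1$, the conclusion of
Theorem~\ref{thm:main} follows.

Table~\ref{tab:kernels} gives $L$ for the other four kernels considered by
\citet{tong}. The entries follow from $(1+s)^{-\alpha}\ge1-\alpha s$,
$|\sin t|\le|t|$ and
\[
  1-e^{-s}\cos t=(1-e^{-s})+e^{-s}(1-\cos t)\le s+t^2/2\qquad(s\ge0).
\]

\begin{table}[t]
\centering\small
\caption{Constants in \eqref{eq:incr}. In the last three rows we take $q=m=1$,
where these functions are valid covariances.}
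\label{tab:kernels}
\begin{tabular}{@{}lll@{}}
\toprule
Kernel & $k(r)$ & $L$\\
\midrule
Rational quadratic & $\sigma^2(1+r^2/(2\alpha\ell^2))^{-\alpha}$ & $\sigma/\ell$\\
Cosine & $\sigma^2\cos(\pi r/p)$ & $\pi\sigma/p$\\
Periodic & $\sigma^2\exp(-2\sin^2(\pi r/p)/\ell^2)$ & $2\pi\sigma/(p\ell)$\\
Spectral mixture & $\exp(-2\pi^2\sigma^2r^2)\cos(2\pi\mu r)$ & $2\pi\sqrt{\sigma^2+\mu^2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Analysis of the recurrence relation}

\subsection{Where the pathology occurs}

For the SE kernel, our proof works whenever $\ell/\sigma>c_m$. This range
strictly contains the range $\ell/\sigma\ge\sqrt m$ of Theorem~\ref{thm:main}.
We do not claim that it is optimal. For a fixed pair, \citet{kozdoba} locate the
threshold at the smaller value $\exp(\E\log\|\vxi\|)$, where
$\vxi\sim\mathcal N(0,I_m)$.

For the spectral mixture kernel, $c_1=\sqrt{2/\pi}$ and
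Table~\ref{tab:kernels} show that the pathology occurs when
$\sigma^2+\mu^2<1/(8\pi)$. This corrects the statement in \citet{tong} that the
kernel is free of it.

\subsection{Rate of convergence}

Combining \eqref{eq:diam} and \eqref{eq:linear} gives, at every depth,
\[
  \E\diam\vf_n(\D)\le\sqrt{2\pi}\,w(\D)\,\rho^n .
\]
For any $\theta>\rho$ we also have $\E\sum_n\theta^{-n}W_n<\infty$, so
$\diam\vf_n(\D)=o(\theta^n)$ almost surely. In the boundary case
$\rho=c_m/\sqrt m<1$. The collapse is therefore exponentially fast even there,
although the sequence \eqref{eq:rec} decays only like $1/n$.

\section{Conclusion}

The expected Gaussian width of the image of a DGP satisfies a linear recurrence
inequality with factor $Lc_m$. Under the hypothesis of Tong and Choi this factor
is less than one. Summing a geometric series then proves their theorem for all
pairs of inputs at once, with a uniform exponential rate.

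\appendix

\section{Mathematical background}\label{app:sf}

The following proof of Lemma~\ref{lem:sf} is that of \citet{chatterjee}. It uses
Gaussian integration by parts: if $X$ is a zero-mean Gaussian vector and $\phi$
is smooth and bounded with bounded gradient, then
$\E[X_i\phi(X)]=\sum_j\E[X_iX_j]\,\E[\partial_j\phi(X)]$.

\begin{proof}[Proof of Lemma~\ref{lem:sf}]
By monotone convergence we may assume that the index set is $\{1,\dots,N\}$.
Take $X$ and $Y$ independent, and put $\Delta_{ij}=\E[Y_iY_j]-\E[X_iX_j]$. The
hypothesis says that $\Delta_{ii}+\Delta_{jj}-2\Delta_{ij}\ge0$. For $\beta>0$
let $F(z)=\beta^{-1}\log\sum_ie^{\beta z_i}$. The derivatives $p_i=\partial_iF$
are positive and sum to $1$, and $\partial_jp_i=\beta(\delta_{ij}p_i-p_ip_j)$.
With $V_t=\sqrt{1-t}\,X+\sqrt t\,Y$ and $0<t<1$, integration by parts gives
\begin{align*}
  \frac{d}{dt}\E F(V_t)
  &=\frac12\sum_i\E\Big[p_i(V_t)\Big(\frac{Y_i}{\sqrt t}-\frac{X_i}{\sqrt{1-t}}\Big)\Big]
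   =\frac12\sum_{i,j}\Delta_{ij}\,\E[\partial_jp_i(V_t)]\\
  &=\frac\beta4\sum_{i,j}(\Delta_{ii}+\Delta_{jj}-2\Delta_{ij})\,
    \E[p_i(V_t)p_j(V_t)]\ \ge\ 0 .
\end{align*}
Hence $\E F(X)\le\E F(Y)$. Since
$\max_iz_i\le F(z)\le\max_iz_i+\beta^{-1}\log N$, letting $\beta\to\infty$
completes the proof.
\end{proof}

\end{document}
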